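# Sufficiency and critical dimension for nonlinear regression and deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear regression is often analysed after the data have been reduced to a few linear statistics. This paper determines how far the data can be reduced, by any method, without changing the likelihood. For an arbitrary regression model with Gaussian noise, we prove a finite sample, dimension free analogue of the Darmois–Koopman–Pitman theorem. Up to a logarithmic factor and a change of tolerance, the length of the shortest approximately sufficient statistic equals the complexity of the best piecewise linear description of the model.

For smooth models with effective sample size $N$ and $p=N^\alpha$ parameters, the worst-case length jumps at $\alpha=1/2,\,2/3,\,3/4,\dots$ After the first jump it is asymptotic to $\frac{p^k}{2\,k!}\log\frac{p^k}{N^{k-1}}$, where $k=\lfloor 1/(1-\alpha)\rfloor$. It becomes exponential in $p$ once the smoothness is exhausted. For overparametrized networks of any depth, every approximately sufficient statistic has the same order of length as the whole response vector, at every polynomial sample size.

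*AMS 2010 Subject Classification:* Primary 62B05, 62B15. Secondary 62J02.

## 1 Introduction

Consider the nonlinear regression model
$$
\boldsymbol Y=m(\theta)+\boldsymbol\varepsilon\in\mathbb R^n,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,I_n),\qquad \theta\in\Theta\subseteq\mathbb R^p . \tag{1.1}
$$
If $m$ is linear, then $p$ linear statistics contain all the information about $\theta$. Much of the theory for nonlinear $m$, including deep neural networks (DNN), tries to get back to this situation.

Spokoiny (2023) proposed a general way of doing so. The data are first replaced by a linear *presmoothing* $\mathcal S\boldsymbol Y\in\mathbb R^q$. The mean of this vector is then treated as an extra parameter. This second step, called *calming*, makes the stochastic part of the log-likelihood linear, and that paper conjectures that every model can be treated in this way. Its Fisher and Wilks expansions require $q$ to be much smaller than the effective sample size $N$. The loss caused by $\mathcal S$ is assessed through the Fisher information.

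Two questions remain. How small can $q$ be if no information is to be lost? And can a nonlinear reduction do better than a linear one?

The classical theory covers exact sufficiency and fixed dimension. Under regularity conditions, exactly sufficient statistics of bounded dimension exist only in exponential families; see Darmois (1935), Koopman (1936), Pitman (1936). For fixed $p$, the maximum likelihood estimator is asymptotically sufficient, and further derivatives of the log-likelihood reduce the error; see Fisher (1925), Le Cam (1956), Michel (1978). Hayashi and Tan (2018) found the optimal length $\frac p2\log n$ for fixed families on a finite alphabet.

Compression to the score (Heavens et al., 2000), polynomial summaries (Huggins et al., 2017), and conditioning on an estimator (Barber and Janson, 2022) are particular constructions, and they give no lower bounds for other summaries. Without noise, $p$ linear measurements suffice locally; see Aghili et al. (2026). We know of no earlier result that identifies the size of an optimal summary for curved models of growing dimension.

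### This paper's contributions

**Compressibility is equivalent to flatness.** Suppose that model (1.1) has an approximately sufficient statistic with $e^b$ values. Then the data can select, from a list of $e^b$ affine subspaces of dimension about $b$, one that almost contains the true response. The converse holds up to a logarithmic factor (Theorem 2.1). Neither direction needs smoothness, identifiability, or a prior, and $n$ does not enter the bounds. So a model can be compressed only if it is nearly linear, in few dimensions, on a confidence set.

**A sequence of critical dimensions.** Theorem 3.1 finds the optimal length under smoothness conditions of the type used in Spokoiny (2023). With the four derivatives assumed there, the worst case is as follows.

| $p=N^\alpha$ | length of the shortest sufficient summary |
|---|---|
| $0<\alpha<1/2$ | $\asymp p\log N$ |
| $1/2<\alpha<2/3$ | $\sim\frac14p^2\log(p^2/N)$ |
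| $2/3<\alpha<3/4$ | $\sim\frac1{12}p^3\log(p^3/N^2)$ |
| $3/4<\alpha<1$ | $(p/N^{3/4})^{(1/2+o(1))p}$ |

The answer is the same for every fixed total variation tolerance in $(0,1)$.

**Networks are incompressible.** For one softplus neuron, the optimal length jumps from $O(p\log n)$ to order $n\log n$ at $p=\sqrt n$ (Theorem 4.1). For a network with one spare neuron per layer, it is of order at least $n\log n$ whenever $n$ is at least the input dimension and polynomial in it (Theorem 4.2). Even the weaker aim of a small Le Cam deficiency then requires length of order $n$.

**Scope.** The noise is Gaussian throughout. The results concern the whole likelihood, and hence posteriors and conditional tests. They do not contradict risk bounds for a particular estimator.

### Organization of the paper

Section 2 states the results for a general model. Section 3 treats smooth nonlinear regression, and Section 4 treats networks. Appendix A contains the tools and the proofs for Section 2.

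## 2 Sufficient summaries in a general regression model

### 2.1 Basic conditions

Only the set of responses $\mathcal M=m(\Theta)$ matters. We assume that it lies in a ball of radius $D\ge2$, and write $P_\mu=\mathcal N(\mu,I_n)$. Logarithms are natural, and $\mathrm{TV}(P,Q)=\sup_F|P(F)-Q(F)|$.

A *summary* is a possibly randomized statistic $T$ with finitely many values. Its *size* is the logarithm of the number of values. We write $\kappa(t\mid y)$ for the probability of $T=t$ given $\boldsymbol Y=y$. Also, $g_\mu(t)=P_\mu(T=t)$, and $P^t_\mu$ is the conditional law of $\boldsymbol Y$ given $T=t$. Values of probability zero are discarded.

A summary is *$\delta$-sufficient* if it satisfies the following condition.

**$(T_\delta)$** *There are probability measures $\nu_t$ on $\mathbb R^n$ such that*
$$
\sum_t g_\mu(t)\,\mathrm{TV}(P^t_\mu,\nu_t)\le\delta\qquad\text{for all }\mu\in\mathcal M .
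$$

This is the usual notion of approximate sufficiency; cf. Le Cam (1974). It implies that, under any prior, the posteriors given $T$ and given $\boldsymbol Y$ are at expected TV distance at most $2\delta$.

Let $\mathsf B(\delta)$ be the least size of a $\delta$-sufficient summary. This quantity does not decrease if $\mathcal M$ is enlarged, or if coordinates of pure noise are appended to $\boldsymbol Y$.

The second condition is geometric.

**$(V_\rho)$** *There are a summary $T_0$ of size at most $q$, called the pilot, and affine subspaces $V_t\subseteq\mathbb R^n$ of dimension at most $q$, such that*$$
P_\mu\bigl(\operatorname{dist}(\mu,V_{T_0})>\rho\bigr)\le\rho\qquad\text{for all }\mu\in\mathcal M .
$$

Let $\mathsf Q(\rho)$ be the least integer $q\ge1$ for which this holds. Clearly $\mathsf Q(\rho)\le n$. The pilot plays the role of a warm start, and the projector onto $V_{T_0}$ plays the role of $\mathcal S$.

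### 2.2 Compressibility and flatness

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $\mathcal M$ and every $0<\delta\le1/C$,*
$$
\mathsf Q(C\sqrt\delta)-\log\frac C\delta\;\le\;\mathsf B(\delta)\;\le\;C\,\mathsf Q(\delta/30)\,\log\frac D\delta .
$$

The proof is given in Sections A.1 and A.2. The upper bound needs an argument because the pilot is computed from the same data. It can select a subspace whose small approximation error is strongly aligned with the noise.

The next two propositions refine the two directions enough to yield exact constants.

**Proposition 2.2.** *Let $0<\rho\le1/15$, $1\le q\le n$, and $\lambda_1\ge\dots\ge\lambda_q\ge\rho$. Let $T_0$ have size at most $q_0$. For each value $t$, let $E_t$ be an ellipsoid of any centre and orientation, with semi-axes $\lambda_1,\dots,\lambda_q,\rho,\dots,\rho$. Suppose that $P_\mu(\mu\notin E_{T_0})\le\rho$ for all $\mu\in\mathcal M$. Then, with $\beta=2q_0+2\log(1/\rho)$ and an absolute constant $C$,*
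$$
\mathsf B(15\rho)\le\sum_{j=1}^q\log\frac{\lambda_j}\rho+q\log\Bigl(C+C\,\frac{\lambda_1+\sqrt\beta}{\sqrt q}\Bigr)+C\beta .
$$

**Proposition 2.3.** *Let $0<\delta<1$, $q\ge1$, and $R>0$. Suppose that a prior $\pi$ on $\mathcal M$ satisfies*
$$
\pi\bigl(\operatorname{dist}(\mu,V)\le2R\bigr)\le e^{-J}\quad\text{for every affine }V\text{ with }\dim V\le q, \tag{2.1}
$$
*and that, for some point $\mu_*$,*
$$
J\ge\frac8{1-\delta}\Bigl(1+\frac12\int\|\mu-\mu_*\|^2\,d\pi\Bigr). \tag{2.2}
$$
*Then $\mathsf B(\delta)\ge q\log R-C_\delta\, q$, where $C_\delta$ depends on $\delta$ only.*

The proofs are given in Sections A.2 and A.3.

## 3 Smooth nonlinear regression

### 3.1 Main conditions

Let $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le\sqrt N/4\}$, and fix an integer $s\ge2$. We consider maps $m$ of class $C^s$ that satisfy two conditions.

**$(\nabla m)$** *The derivative $\nabla m(0):\mathbb R^p\to\mathbb R^n$ is an isometry.*

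**$(\nabla^jm)$** *For $2\le j\le s$, $\theta\in\Theta$, and $u\in\mathbb R^p$,*
$$
\|\nabla^jm(\theta)[u^{\otimes j}]\|\le N^{-(j-1)/2}\|u\|^j .
$$

For $s=4$, these are the smoothness and localization conditions of Spokoiny (2023, Section 4), up to constants and a linear change of parameter. The number $N$ is the effective sample size.

Let $\mathsf B^*(\delta)$ be the supremum of $\mathsf B(\delta)$ over all $n$ and all such maps $m$.

### 3.2 The optimal size of a summary

**Theorem 3.1.** *Fix $\delta\in(0,1)$. Let $N\to\infty$ and $\log p/\log N\to\alpha\in(0,1)$.*

*(a) If $\alpha<1/2$, then $\mathsf B^*(\delta)\asymp p\log N$.*

*(b) If $1-\frac1k<\alpha<1-\frac1{k+1}$ for an integer $2\le k<s$, then*
$$
\mathsf B^*(\delta)=(1+o(1))\,\frac{p^k}{2\,k!}\,\log\frac{p^k}{N^{k-1}} .
$$

*(c) If $\alpha>1-\frac1s$, then*
$$
\log\mathsf B^*(\delta)=(1+o(1))\,\frac p2\,\log\frac p{N^{1-1/s}} .
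$$

*Proof of the upper bounds.* By polarization, $(\nabla^jm)$ with $j=2$ gives $\|\nabla m(\theta)-\nabla m(0)\|\le1/4$. Hence $m$ changes distances by a factor between $3/4$ and $5/4$, and $\mathcal M$ has a $1$-net of log-cardinality at most $Cp\log N$. Lemma A.5 provides a pilot $\hat\theta$ of this size such that, with probability at least $1-e^{-p}$,
$$
\|\hat\theta-\theta\|\le r_+:=C\sqrt{p\log N}.
$$

Let $L_j$ be the span of the partial derivatives of $m$ at $\hat\theta$ of orders $1,\dots,j$. Its dimension is at most $n_j=\binom{p+j}j$. On the event above, the vector $x=m(\theta)-m(\hat\theta)$ satisfies $\|x\|\le2r_+$. Taylor's formula also gives
$$
\operatorname{dist}(x,L_{j-1})\le R_j:=r_+^jN^{-(j-1)/2},\qquad 2\le j\le s. \tag{3.1}
$$
Here $R_j\to0$ if $\alpha<1-1/j$, and $R_j\to\infty$ if $\alpha>1-1/j$. Put $\rho=\delta/15$. Appending noise coordinates lets us take $n$ as large as needed.

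In case (a), use the ellipsoid centred at $m(\hat\theta)$ with semi-axes $4r_+$ along $L_1$ and $\rho$ elsewhere. It contains $m(\theta)$ because $R_2\to0$. Proposition 2.2 with $q=p$ gives $O(p\log N)$.

In case (b), choose an orthonormal basis adapted to $L_{k-1}\subseteq L_k$. Take semi-axes $4r_+$ up to index $n_{k-1}$, then $2R_k$ up to index $q=n_k$, and then $\rho$. By (3.1) and $R_{k+1}\to0$, this ellipsoid contains $m(\theta)$. Since $r_++\sqrt\beta=o(\sqrt q)$, Proposition 2.2 gives
$$
\mathsf B(\delta)\le n_k\log R_k+O(n_k)+O(p^{k-1}\log N).
$$
Now use $n_k\sim p^k/k!$ and $\log R_k\sim\frac12\log(p^k/N^{k-1})$.

In case (c), put $h=N^{(1-1/s)/2}/\log N$. Cover $\{\theta\in\Theta:\|\theta-\hat\theta\|\le r_+\}$ by at most $(3r_+/h)^p$ balls of radius $h$ with centres in $\Theta$. On each ball, the Taylor polynomial of degree $s-1$ has error at most $h^sN^{-(s-1)/2}=o(1)$. All the coefficients of these polynomials span a space of dimension at most $(p+1)^s(3r_+/h)^p$. This bounds $\mathsf Q(\rho')$ for any fixed $\rho'>0$ and large $N$, and Theorem 2.1 gives the claim. ∎

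*Proof of the lower bounds.* Put $r_-=\sqrt p/\log N$. For (a) and (b), define
$$
\Psi(\theta)=\Bigl(\sqrt{k!}\,\prod_{i\in I}\theta_i\Bigr)_{I\subseteq\{1,\dots,p\},\ |I|=k}.
$$
These are the coordinates of $\theta^{\otimes k}$ along an orthonormal system. In case (b), take
$$
m(\theta)=\Bigl(\theta,\ \frac{\Psi(\theta)}{k!\,N^{(k-1)/2}}\Bigr).
$$
On $\Theta$, the $j$th derivative of $\theta^{\otimes k}$ in a unit direction has norm at most $k!\,N^{(k-j)/2}$. So $m$ satisfies both conditions. In case (a), take $k=1$ and $m=\Psi$.

Let $\xi\sim\mathcal N(0,I_p)$ and $u=\xi/\max(\|\xi\|,\sqrt p)$. The prior is the law of $\mu=m(r_-u)$. It satisfies $\|\mu\|^2\le2r_-^2=o(p)$.

The map $\xi\mapsto\Psi(u)$ is $k/\sqrt p$-Lipschitz. By sign and permutation symmetry, $\Psi(u)$ is centred and its covariance is a multiple of the identity. The trace of this covariance tends to $1$, because
$$
\|u\|^{2k}-\binom k2\sum_iu_i^4\le\|\Psi(u)\|^2\le1 .
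$$
Fix $\eta\in(0,1)$, and put $q=\lfloor(1-\eta)\binom pk\rfloor$ and $A^2=\eta/2$. Project a given affine subspace onto the $\Psi$-block and apply Lemma A.4. This gives (2.1) with
$$
J=\frac{\eta p}{64k^2},\qquad R=\frac{A\,r_-^k}{4\,k!\,N^{(k-1)/2}} .
$$
Condition (2.2) holds for large $N$, and $\log R\sim\frac12\log(p^k/N^{k-1})$. Apply Proposition 2.3 and let $\eta\to0$.

For (c), fix a smooth function $\chi$ that vanishes on $[1/2,\infty)$. Scale it so that $c=\chi(0)\in(0,1]$ and all derivatives of $x\mapsto\chi(\|x\|^2)$ of order at most $s$ in unit directions are bounded by $1$. The scaling does not depend on $p$.

Put $h=N^{(1-1/s)/2}\log N$. A maximal $2h$-separated set $\{0,\theta_1,\dots,\theta_M\}$ in the ball of radius $r_-$ has $M+1\ge(r_-/2h)^p$. Define
$$
m(\theta)=\Bigl(\theta,\ (\log N)^s\bigl(\chi(\|\theta-\theta_i\|^2/h^2)\bigr)_{i\le M}\Bigr).
$$
The bumps have disjoint supports that avoid the origin. Their $j$th derivatives are at most $h^{s-j}N^{-(s-1)/2}\le N^{-(j-1)/2}$. So both conditions hold.

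Take the uniform prior on the points $m(\theta_i)$, whose second block is $c(\log N)^se_i$. Again $\|\mu\|^2=o(p)$. If $\Pi$ is an orthogonal projector of rank at most $q+1$, then $\sum_i\|\Pi e_i\|^2\le q+1$. Hence at most $2(q+1)$ of the vectors $e_i$ lie within distance $1/2$ of any affine subspace of dimension $q$.

This gives (2.1) with $J=p$, $q=\lfloor e^{-p}M/2\rfloor-1$, and $R=c(\log N)^s/4\to\infty$. By Proposition 2.3, $\mathsf B(\delta)\ge q$ for large $N$. Finally, $\log q\ge p\log(r_-/h)-O(p)$. ∎

### Critical dimension condition

A vector of $q$ numbers, stored with $O(\log N)$ digits each, has size $O(q\log N)$. By Theorem 3.1, a lossless reduction of this kind with $q\ll N$ exists for the whole class if $\alpha<1/2$. For $\alpha>1/2$, the quadratic example above requires $q\gtrsim p^2\gg N$. Thus $p^2\asymp N$ is the limit of lossless reduction to $o(N)$ numbers, whether the reduction is linear or not.

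**Remark 3.2.** Knowing the projection of $\boldsymbol Y$ onto $L_k$ is the same as knowing the first $k$ derivatives of the log-likelihood at the pilot. So Fisher's proposal of recording successive derivatives is optimal in the worst case. The same exponents $1-1/k$ govern the estimation of smooth functionals; see Koltchinskii and Zhilova (2021).

**Remark 3.3.** The examples in (b) and (c) have $n\gg N$. If $n\asymp N$, then $\mathsf B(\delta)=O(n\log n)$ by Theorem 2.1. Theorem 4.1 shows that this trivial bound can be reached at the first jump.

## 4 Deep neural networks

Let $X$ be an $n\times d$ design matrix with rows $X_i$. The design is fixed and known, so a summary does not have to encode it. We use the following conditions with a constant $C_X$.

**$(X)$** *$\|X_i\|^2=d$ for all $i$, $\ \|X\|\le C_X\sqrt n$, and $|\langle X_i,X_j\rangle|\le C_X\sqrt{d\log n}$ for $i\ne j$.*

**$(X_4)$** *For all $u$, $\ \|Xu\|\ge\sqrt n\,\|u\|/C_X$ and $\|Xu\|_4\le C_Xn^{1/4}\|u\|$.*

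Suppose the rows are independent and uniform on the sphere of radius $\sqrt d$. With probability tending to one, $(X)$ holds if $n\ge d$, and $(X_4)$ holds if $d^2\le n\le d^{O(1)}$. These are standard consequences of the singular value bounds and Chevet's inequality; see Vershynin (2018).

The lower bounds share one calculation. Let $w=\xi/\sqrt d$ with $\xi\sim\mathcal N(0,I_d)$. Then $Xw$ is Gaussian with correlation matrix $\Gamma=XX^\top/d$. Let $\phi$ be a Lipschitz function with normalized Hermite coefficients $\hat\phi_j$, and put $\psi=\phi(Xw)$ entrywise. Condition $(X)$ and Mehler's formula give
$$
\operatorname{Lip}(\xi\mapsto\psi)\le C_X\operatorname{Lip}(\phi)\sqrt{n/d},\qquad
\operatorname{Cov}\psi=\sum_{j\ge1}\hat\phi_j^2\,\Gamma^{\circ j}. \tag{4.1}
$$
The entrywise powers $\Gamma^{\circ j}$ are positive semidefinite.

### 4.1 One neuron

Let $\sigma(t)=\log(1+e^t)$ and $m(\theta)=\sigma(X\theta)$ for $\|\theta\|\le1$. Here $p=d$.

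**Theorem 4.1.** *Assume $(X)$, fix $\delta\in(0,1)$, and let $n\to\infty$ with $\log d/\log n\to\alpha\in(0,1)$.*

*(a) If $\alpha<1/2$ and $(X_4)$ holds, then $\mathsf B(\delta)=O(d\log n)$.*

*(b) If $\alpha>1/2$, then $\mathsf B(\delta)\ge(\alpha-\frac12-o(1))\,n\log n$.*

*Proof.* (a) Let $\|\theta\|,\|\theta'\|\le1$ and $u=\theta-\theta'$. At most $Cn/K^2$ indices $i$ have $|\langle X_i,\theta\rangle|>K$ or $|\langle X_i,\theta'\rangle|>K$. By the Cauchy–Schwarz inequality and $(X_4)$, they contribute at most $Cn\|u\|^2/K$ to $\|Xu\|^2$. Take $K$ to be a large constant. Since $\sigma'$ is bounded below on $[-K,K]$,
$$
\|m(\theta)-m(\theta')\|\ge c\sqrt n\,\|u\|.
$$

Lemma A.5 now gives a pilot of size $O(d\log n)$ with $\|\hat\theta-\theta\|^2\le Cd\log n/n$, with probability at least $1-e^{-d}$. The distance from $m(\theta)$ to the tangent space at $m(\hat\theta)$ is then at most
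$$
\|X(\hat\theta-\theta)\|_4^2\le Cd\log n/\sqrt n\to0.
$$
Apply Proposition 2.2 with $q=d$ and $\lambda_j=C\sqrt{d\log n}$.

(b) Put $\phi(t)=\min(t^2,\log^2n)$, so that $\hat\phi_2^2\to2$. By $(X)$,
$$
\|\Gamma^{\circ2}-I_n\|_F\le Cn\log n/d=o(\sqrt n).
$$
Fix $\eta\in(0,1)$. For large $n$, every orthogonal projector $\Pi$ of rank at least $\eta n$ therefore satisfies $\operatorname{tr}(\Pi\operatorname{Cov}\psi)\ge A^2:=\eta n$. By Lemma A.4 and (4.1),
$$
\mathbb P\bigl(\operatorname{dist}(\psi,V')\le A/2\bigr)\le e^{-cd/\log^2n}\qquad\text{if }\dim V'\le(1-\eta)n .
$$

Condition $w$ on the event $\{\|w\|\le2,\ \|Xw\|_\infty\le\log n\}$, whose probability tends to one. Let $\mu=m(\tau w)$ with $\tau=\sqrt{d/n}/\log^2n$. Then $\|\mu-m(0)\|^2\le Cd/\log^4n$, and Taylor's formula gives
$$
\Bigl\|\mu-m(0)-\frac\tau2Xw-\frac{\tau^2}8\psi\Bigr\|\le C\tau^3\sqrt n\,\log^3n=o(\tau^2A).
$$
Put $R=\tau^2A/64$ and $q=\lfloor(1-\eta)n\rfloor-d$. If $\mu$ is within $2R$ of an affine $V$ with $\dim V\le q$, then $\psi$ is within $A/2$ of
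$$
V'=8\tau^{-2}\bigl(V-m(0)\bigr)+X\mathbb R^d.
$$
So (2.1) holds with $J\asymp d/\log^2n$, and (2.2) holds for large $n$. Since $\log R\sim(\alpha-\frac12)\log n$, Proposition 2.3 gives the claim as $\eta\to0$. ∎

On the support of this prior, $\sigma'(X\theta)=\frac12+o(1)$ entrywise. The tangent presmoothing $\mathcal S=X^\top$ therefore retains a fraction $1-o(1)$ of the Fisher information in every direction. Yet for $\alpha>1/2$, no summary of size $O(d\log n)$ is $\delta$-sufficient for any fixed $\delta<1$. In high dimension, preserving the Fisher information is much weaker than preserving the likelihood.

### 4.2 Overparametrized networks of any depth

Suppose that a response $\mu_*$ is realized by a network that leaves one neuron unused in each hidden layer. Connect these neurons in a chain with unit weights. Give the first one input weights $w$, and the last one output weight $a$.

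The response becomes $\mu_*+a\,\phi(Xw)$, where $\phi=\sigma\circ\dots\circ\sigma$. For the softplus, ReLU, and tanh activations, $\phi$ is Lipschitz and not affine. This motivates the following condition.

**$(\phi)$** *For a fixed Lipschitz function $\phi$ that is not affine, and some $\mu_*$,*
$$
\mathcal M\supseteq\bigl\{\mu_*+a\,\phi(Xw):\ 0\le a\le\sqrt{d/n},\ \|w\|\le2\bigr\}.
$$

Taking $\mu_*=0$ shows that the full network model of any fixed depth and any widths satisfies $(\phi)$. The condition also survives localization to the neighbourhood $\|\mu-\mu_*\|\le C\sqrt d$ of an overparametrized network, so a warm start does not remove it.

**Theorem 4.2.** *Assume $(X)$ and $(\phi)$. Let $d\to\infty$ with $d\le n\le d^\gamma$ for a fixed $\gamma$.*

*(a) For every fixed $\delta\in(0,1)$,*
$$
\mathsf B(\delta)\ge\bigl(\tfrac12-o(1)\bigr)\,n\log d .
$$

*(b) There is $\delta_0=\delta_0(\phi,\gamma,C_X)>0$ with the following property for large $d$. If a summary $T$ and probability measures $\nu_t$ satisfy*
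$$
\mathrm{TV}\Bigl(P_\mu,\ \sum_tg_\mu(t)\,\nu_t\Bigr)\le\delta_0\qquad\text{for all }\mu\in\mathcal M, \tag{4.2}
$$
*then the size of $T$ is at least $n/2-5$.*

Condition (4.2) asks only that a sample with the right law can be simulated from $T$. It is the criterion behind Le Cam's deficiency, and it is weaker than $(T_{\delta_0})$.

*Proof.* (a) The function $\phi$ is not a polynomial, so $\hat\phi_j\ne0$ for some $j>2\gamma$. By $(X)$ and Gershgorin's theorem, $\Gamma^{\circ j}\succeq I_n/2$ for large $d$. Fix $\eta\in(0,1)$ and put $A^2=\hat\phi_j^2\eta n/2$. Lemma A.4 and (4.1) give
$$
\mathbb P\bigl(\operatorname{dist}(\psi,V)\le A/2\bigr)\le e^{-cd}\qquad\text{if }\dim V\le(1-\eta)n. \tag{4.3}
$$
Condition $w$ on $\{\|w\|\le2,\ \|\psi\|\ge A/2\}$. The probability of this event tends to one, and $\|\psi\|\le C\sqrt n$ on it.

Let $\mu=\mu_*+a\psi$ with $a=\sqrt{d/n}/\log d$. Then $\|\mu-\mu_*\|^2=o(d)$. Proposition 2.3 applies with $q=\lfloor(1-\eta)n\rfloor$, $J\asymp d$, and $R=aA/4$. Here $\log R\sim\frac12\log d$. Let $\eta\to0$.

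(b) Use the same prior with $\eta=1/2$. Let $T$ have size $b$ and satisfy (4.2) with a small $\delta=\delta_0$. Under $P_\mu$, draw $\boldsymbol Y'$ from $\nu_T$, and call its law $P'_\mu$.

For $\mu$ drawn from the prior, put $v=\psi/\|\psi\|$. Since $a+2/A\le\sqrt{d/n}$ for large $d$, the point $\mu+v$ belongs to $\mathcal M$. Define
$$
\Lambda(y)=e^{\langle v,y-\mu\rangle-1/2},\qquad\bar\Lambda=\min(\Lambda,\delta^{-1/4}),\qquad\ell_t=\frac{g_{\mu+v}(t)}{g_\mu(t)}=\mathbb E_\mu[\Lambda(\boldsymbol Y)\mid T=t].
$$
Jensen's inequality, (4.2), and $\int\Lambda^4dP_\mu=e^6$ give
$$
\begin{aligned}
\mathbb E_\mu\bigl(\ell_T-\bar\Lambda(\boldsymbol Y')\bigr)^2
&=\mathbb E_\mu\ell_T^2-2\int\bar\Lambda\,dP'_{\mu+v}+\int\bar\Lambda^2\,dP'_\mu\\
&\le\int(\Lambda-\bar\Lambda)^2\,dP_\mu+3\sqrt\delta\;\le\;(e^6+3)\sqrt\delta .
\end{aligned}
$$
Hence, with probability tending to one as $\delta\to0$, uniformly in $\mu$,
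$$
|\ell_T-\bar\Lambda(\boldsymbol Y')|\le\delta^{1/6},\qquad\delta^{1/12}\le\Lambda(\boldsymbol Y')\le\delta^{-1/4}.
$$
On this event, $\langle v,\boldsymbol Y'\rangle$ lies in an interval $I_{\mu,T}$ of length $4\delta^{1/12}$ that depends only on $(\mu,T)$. Also, (4.2) provides a set $F_\mu$ with $P'_\mu(F_\mu)\ge1-2\delta$ on which $P'_\mu\le2P_\mu$.

Call a pair $(\mu,t)$ *good* if
$$
\nu_t\bigl(\langle v,y\rangle\in I_{\mu,t}\bigr)\ge\tfrac34,\qquad\nu_t(F_\mu)\ge\tfrac34,\qquad g_\mu(t)\ge\tfrac14e^{-b}.
$$
By Markov's inequality, $(\mu,T)$ is good with probability at least $1/2$ if $\delta$ is small. For a good pair, $\nu_t\le P'_\mu/g_\mu(t)\le8e^bP_\mu$ on $F_\mu$.

Lemma A.1 therefore gives, for each $t$, a linear space $L_t$ of dimension at most $b+5$ such that $\operatorname{dist}(v,L_t)\le48\delta^{1/12}$ whenever $(\mu,t)$ is good. For small $\delta$, it follows that $\operatorname{dist}(\psi,L_T)\le A/2$ with probability at least $1/2$.

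If $b+5\le n/2$, then (4.3) and Lemma A.3 show that this probability tends to zero. This is a contradiction. ∎

**Remark 4.3.** For ReLU, the range of $n$ is much larger. Here $\hat\phi_j^2\asymp j^{-5/2}$ for even $j$. Let $n\ge d$ and $\log n\le d^{1/4}$. Summing (4.1) over $j\ge\log_2(2n)$ gives $\operatorname{Cov}\psi\succeq\tau I_n$ with $\tau\asymp(\log n)^{-3/2}$.

The proof of (a) then works with $\eta=1/2$, $A^2=\tau n/2$, and $a=\sqrt{\tau d/n}/\log d$. It has $J\asymp\tau d$ and $R\ge d^{1/9}$, and gives $\mathsf B(\delta)\ge c\,n\log d$.

**Remark 4.4.** Fixed linear spaces are known to approximate single neurons badly; see Yehudai and Shamir (2019). Theorem 4.2 shows that this obstruction persists for every nonlinear and data-dependent summary.

## Appendix A. Tools and proofs

### A.1 A short summary forces flatness

Suppose that each of the vectors $v_1,\dots,v_q$ is at distance at least $R$ from the span of its predecessors. Under any $P_\mu$, the conditional variance of $\langle v_j,\boldsymbol Y\rangle$ given the preceding forms is at least $R^2$. So for intervals $I_j$ of length $\eta$,
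$$
P_\mu\bigl(\langle v_j,\boldsymbol Y\rangle\in I_j\text{ for all }j\le q\bigr)\le\Bigl(\frac\eta{\sqrt{2\pi}\,R}\Bigr)^q. \tag{A.1}
$$

The next lemma is a Gaussian relative of Chang's (2002) bound on the large spectrum of a dense set.

**Lemma A.1.** *Let $\nu$ be a probability measure. Suppose that $\nu\le e^\beta P_\mu$ on a set $F$ with $\nu(F)\ge3/4$. Let $\mathcal V$ be a set of vectors $v$, each having an interval $I_v$ of length $\eta$ with $\nu(\langle v,y\rangle\in I_v)\ge3/4$. Then $\mathcal V$ lies within distance $12\eta$ of a linear space of dimension at most $\beta+2$.*

*Proof.* Choose $v_1,\dots,v_q\in\mathcal V$, each at distance more than $12\eta$ from the span of its predecessors, for as long as possible. It suffices to bound $q$.

By Markov's inequality, at least $q/2$ of the relations $\langle v_j,y\rangle\in I_{v_j}$ hold with $\nu$-probability at least $1/2$. Intersect this event with $F$, and apply (A.1) to each subfamily. This gives
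$$
\tfrac14\le e^\beta\,2^q\,(12\sqrt{2\pi})^{-q/2}\le e^{\beta-q}.\qquad∎
$$

*Proof of the lower bound in Theorem 2.1.* Let $T$ be $\delta$-sufficient with size $b$, and let $\delta\le2^{-10}$. Define
$$
\mathcal M_t=\bigl\{\mu\in\mathcal M:\ \mathrm{TV}(P^t_\mu,\nu_t)\le\sqrt\delta,\ \ g_\mu(t)\ge\sqrt\delta\,e^{-b}\bigr\}.
$$
Then $P_\mu(\mu\notin\mathcal M_T)\le2\sqrt\delta$ for every $\mu\in\mathcal M$.

If $\mathcal M_t$ is nonempty, fix $\mu_t\in\mathcal M_t$ and put $\nu=P^t_{\mu_t}$. Then $\nu\le\delta^{-1/2}e^bP_{\mu_t}$. For $\mu\in\mathcal M_t$, there is a constant $c=c(\mu,t)$ such that
$$
\frac{dP^t_\mu}{d\nu}(y)=e^{\langle\mu-\mu_t,y\rangle-c},\qquad\int\Bigl|\frac{dP^t_\mu}{d\nu}-1\Bigr|\,d\nu\le4\sqrt\delta .
$$
With $\nu$-probability at least $3/4$, this density is within $16\sqrt\delta\le1/2$ of one. In that case $|\langle\mu-\mu_t,y\rangle-c|\le32\sqrt\delta$.

By Lemma A.1, $\mathcal M_t$ lies within $768\sqrt\delta$ of an affine space of dimension at most $b+\frac12\log(1/\delta)+2$. Take $T$ itself as the pilot. ∎

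### A.2 Flatness gives a short summary

Conditioning on a pilot can destroy the light tails of the noise. The next lemma restores them at a cost proportional to the size of the pilot, in any dimension. It adapts the idea of density-restoring partitions from Göös, Pitassi and Watson (2017). For related decompositions into tilts, see Eldan (2018).

For a probability measure $G$, let $G^v\propto e^{\langle v,z\rangle}G(dz)$ denote its normalized tilt.

**Lemma A.2.** *Suppose that $\int e^{\langle v,z\rangle}dG\le e^{\|v\|^2/2}$ for all $v$. Let $0\le f\le1$ and $\beta\ge1$. Then $f=f_0+f_1+\dots+f_M$ with $f_j\ge0$, $M\le e^{9\beta}$, and $\int f_0\,dG\le e^{-\beta}$. For $j\ge1$, the probability measures $G_j\propto f_jG$ satisfy*
$$
\mathrm{TV}(G_j^v,G_j)\le11\|v\|\qquad\text{whenever }\|v\|\le1 .
$$

*Proof.* We remove pieces from $f$ one at a time. Let $\bar f$ be the current remainder, and suppose that $\int\bar f\,dG>e^{-\beta}$. Put
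$$
\Phi(w)=\log\int e^{\langle w,z\rangle}\bar f\,dG\le\|w\|^2/2,
$$
and let $w$ maximize $\Phi(w)-\|w\|^2$. Comparison with $w=0$ gives $\|w\|^2\le2\beta$ and $\Phi(w)\ge-\beta$.

By maximality, the probability measure $\nu=e^{\langle w,z\rangle-\Phi(w)}\bar fG$ satisfies
$$
\int e^{\langle v,z-2w\rangle}\,d\nu\le e^{\|v\|^2}\qquad\text{for all }v. \tag{A.2}
$$
Taking $v=w$ gives $\int e^{\langle w,z\rangle}d\nu\le e^{6\beta}$. So the set $H=\{z:\langle w,z\rangle\le6\beta+1\}$ has $\nu(H)\ge1/2$. Remove the piece
$$
f_j=\bar f\,e^{\langle w,z\rangle-6\beta-1}\,\mathbf 1_H\le\bar f .
$$
Its integral is at least $\frac12e^{-7\beta-1}\ge e^{-9\beta}$. Hence the process stops after at most $e^{9\beta}$ steps.

It remains to bound the tilts. We have $G_j\le2\nu$. For $0<\|v\|\le1$, put $\zeta=\langle v,z-2w\rangle/\|v\|$. By (A.2),
$$
\mathrm{TV}(G_j^v,G_j)\le\int\bigl|e^{\|v\|\zeta}-1\bigr|\,dG_j\le\|v\|\int e^{|\zeta|}\,dG_j\le4e\|v\|.\qquad∎
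$$

*Proof of Proposition 2.2.* Let $\kappa_0$ be the kernel of $T_0$. Fix $t$, and use coordinates $y_1,\dots,y_n$ along the axes of $E_t$, with the origin at its centre $c_t$. Put $h_j=\rho/\lambda_j$ for $j\le q$, and $h_j=1$ otherwise. Cut $\mathbb R^n$ into cylinders $\Delta$ by a grid of mesh $h_j$ in each coordinate $j\le q$.

Under $P_{c_t}(\cdot\mid\Delta)$, the variables $z_j=(y_j-\mathbb Ey_j)/h_j$ are independent and centred. Each is either standard normal or confined to an interval of length one. By Hoeffding's lemma, their joint law $G$ satisfies the hypothesis of Lemma A.2.

If $\mu\in E_t$ has coordinates $\mu_j$, then the law of $z$ under $P_\mu(\cdot\mid\Delta)$ is $G^v$ with $v=(h_j\mu_j)_j$. The definition of $E_t$ gives $\|v\|\le\rho$.

Apply Lemma A.2 to $f=\kappa_0(t\mid\cdot)$ on each cylinder. Given $y\in\Delta$, the new summary takes the value $(t,\Delta,j)$ with probability $f_j(y)$. It is replaced by a single failure symbol if $j=0$, or if $\Delta$ misses the set
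$$
\Bigl\{y:\sum_{i\le q}y_i^2\le r^2\Bigr\},\qquad r=\lambda_1+\sqrt q+\sqrt\beta .
$$

Fix $\mu$, and a value $t$ with $\mu\in E_t$. The inequalities of Cauchy–Schwarz and Jensen give $\int f_0\,dG^v\le e^{\rho^2-\beta/2}$ on every cylinder. Hence
$$
P_\mu(T_0=t,\ j=0)\le2e^{-\beta/2}.
$$
Gaussian concentration gives $P_\mu(\sum_{i\le q}y_i^2>r^2)\le e^{-\beta/2}$. Sum these bounds over $t$, using $e^{q_0-\beta/2}=\rho$. With probability at least $1-4\rho$, there is no failure and $\mu\in E_{T_0}$.

Given such a value $(t,\Delta,j)$, the law of $z$ is $G_j^v$. It is within $11\rho$ of $G_j$, which does not depend on $\mu$. So the summary is $15\rho$-sufficient.

To count its values, note that the retained grid cells have volume $\prod_{j\le q}h_j$ and lie in a ball of radius $r+\sqrt q$ in $\mathbb R^q$. This ball has volume at most $\bigl(\sqrt{2\pi e}\,(1+r/\sqrt q)\bigr)^q$. There are at most $e^{q_0}$ values of $t$ and $e^{9\beta}$ values of $j$. The stated bound follows. ∎

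*Proof of the upper bound in Theorem 2.1.* Translate so that $\|\mu\|\le D$ on $\mathcal M$. Let $q=\mathsf Q(\delta/30)$, and enlarge each $V_t$ to dimension $q$. Centre $E_t$ at the point of $V_t$ nearest to the origin. Give it semi-axes $2D$ along $V_t$ and $\rho=\delta/15$ elsewhere.

This ellipsoid contains every $\mu\in\mathcal M$ that is within $\delta/30$ of $V_t$. Apply Proposition 2.2 with $q_0=q$. ∎

### A.3 The strong converse

We use a standard form of Fano's inequality.

**Lemma A.3.** *Assume (2.1), and let $\mu\sim\pi$. Let $\hat V$ be an affine space of dimension at most $q$, computed from $\boldsymbol Y$ and possibly randomized. Then*
$$
\mathbb P\bigl(\operatorname{dist}(\mu,\hat V)\le2R\bigr)\le\frac1J\Bigl(1+\frac12\int\|\mu-\mu_*\|^2\,d\pi\Bigr).
$$

*Proof.* If $\boldsymbol Y\sim P_{\mu_*}$ independently of $\mu$, the event has probability at most $e^{-J}$. The Kullback–Leibler divergence of the true joint law from this one is $\frac12\int\|\mu-\mu_*\|^2d\pi$. By data processing, this divergence is at least $J$ times the true probability of the event, minus $\log2$. ∎

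*Proof of Proposition 2.3.* Let $T$ be $\delta$-sufficient with size $b$. Put $\omega=1-\delta$, $\ell=\log(4/\omega)$, and $\eta=\omega^2/32$. Consider two laws of $(\mu,t,y)$:
$$
\mathbb P=\pi(d\mu)\,\kappa(t\mid y)\,P_\mu(dy),\qquad\mathbb Q=\pi(d\mu)\,g_\mu(t)\,\nu_t(dy).
$$
They satisfy $\mathrm{TV}(\mathbb P,\mathbb Q)\le1-\omega$. Under $\mathbb Q$, the law of $\mu$ given $(t,y)$ is $\pi_t\propto g_\mu(t)\pi(d\mu)$.

Let $\varphi$ be the standard normal density on $\mathbb R^n$. Let $\dot\nu_t$ be the density of the absolutely continuous part of $\nu_t$. Define
$$
E=\Bigl\{(\mu,t,y):\ \dot\nu_t(y)>0,\ \ e^{-\ell}\le\frac{\kappa(t\mid y)\,\varphi(y-\mu)}{g_\mu(t)\,\dot\nu_t(y)}\le e^\ell\Bigr\},
$$
and let $E_{t,y}$ be its section in $\mu$. The measure $\mathbb P\wedge\mathbb Q$ has total mass at least $\omega$, of which at most $2e^{-\ell}=\omega/2$ lies outside $E$. So $\mathbb P(E)\ge\omega/2$. Also, $\mathbb P\le e^\ell\,\mathbb Q$ on $E$.

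Enumerate the affine spaces of dimension at most $q$ that are spanned by rational points. Call $(t,y)$ *rich* if each of these spaces $V$ satisfies
$$
\pi_t\bigl(\mu\in E_{t,y},\ \operatorname{dist}(\mu,V)>2R\bigr)\ge\eta. \tag{A.3}
$$
Otherwise, let $\hat V(t,y)$ be the first space that violates (A.3). Lemma A.3 and (2.2) give
$$
\mathbb P\bigl(E,\ (T,\boldsymbol Y)\text{ is not rich}\bigr)\le\frac\omega8+e^\ell\eta=\frac\omega4 .
$$
Hence, with probability at least $\omega/4$, the event $E$ holds and $(T,\boldsymbol Y)$ is rich. Since $\mathcal M$ is bounded, a rich pair satisfies (A.3) for *every* affine $V$ of dimension at most $q$, with $R$ in place of $2R$.

Now draw $(\mu_0,T,\boldsymbol Y)$ from $\mathbb P$, and then draw $\mu_1,\dots,\mu_q$ independently from $\pi_T$. Let $\mathcal A$ be the event that

- all of $\mu_0,\dots,\mu_q$ lie in $E_{T,\boldsymbol Y}$, and
- each $\mu_j$ with $j\ge1$ is at distance more than $R$ from the affine hull of its predecessors.

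Applying richness $q$ times shows that $\mathcal A$ has probability at least $\frac\omega4\eta^q$.

For an upper bound, fix $t$ and $\mu_0,\dots,\mu_q$. If $\mu_0,\mu_j\in E_{t,y}$, then
$$
\Bigl|\log\frac{\varphi(y-\mu_j)}{\varphi(y-\mu_0)}-\log\frac{g_{\mu_j}(t)}{g_{\mu_0}(t)}\Bigr|\le2\ell .
$$
This confines $\langle\mu_j-\mu_0,y\rangle$ to an interval of length $4\ell$ that does not depend on $y$. Use $\kappa\le1$, apply (A.1) under $P_{\mu_0}$, integrate against $\pi\otimes\pi_t^{\otimes q}$, and sum over $t$. This gives
$$
\frac\omega4\,\eta^q\le e^b\Bigl(\frac{2\ell}R\Bigr)^q .
$$
Therefore $b\ge q\log R-q\log(2\ell/\eta)-\ell$. ∎

### A.4 Two standard bounds

**Lemma A.4.** *Let $\psi\in\mathbb R^n$ be a $K$-Lipschitz function of a standard Gaussian vector. Suppose that $\operatorname{tr}(\Pi\operatorname{Cov}\psi)\ge A^2$ for every orthogonal projector $\Pi$ of rank at least $n-q$, where $A\ge4K$. Then every affine $V$ with $\dim V\le q$ satisfies*
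$$
\mathbb P\bigl(\operatorname{dist}(\psi,V)\le A/2\bigr)\le e^{-A^2/(32K^2)} .
$$

*Proof.* The distance is $K$-Lipschitz, and its second moment is at least $A^2$. By the Gaussian Poincaré inequality, its mean is at least $A-K\ge3A/4$. Apply Gaussian concentration. ∎

**Lemma A.5.** *Let $\mathcal N\subseteq\mathcal M$ be a $1$-net with at most $e^H$ points, and let $\hat\mu$ be the point of $\mathcal N$ nearest to $\boldsymbol Y$. For $x>0$, put $z=\sqrt{2(H+x)}$. Then, for every $\mu\in\mathcal M$,*
$$
P_\mu\bigl(\|\hat\mu-\mu\|>2z+1\bigr)\le e^{-x}.
$$

*Proof.* With probability at least $1-e^{-x}$, we have $|\langle\boldsymbol\varepsilon,\mu'-\mu\rangle|\le z\|\mu'-\mu\|$ for all $\mu'\in\mathcal N$. Compare $\hat\mu$ with a net point within distance one of $\mu$. This gives $\|\hat\mu-\mu\|^2-2z\|\hat\mu-\mu\|\le1+2z$, which implies the claim. ∎
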